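# A Sharp Exponent for Truncated Line Searches in the Davidon–Fletcher–Powell Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the critical rate at which the line search errors of the unmodified Davidon–Fletcher–Powell method must decay when the accuracy is prescribed in advance. The objective is assumed to be twice continuously differentiable, with Hessian bounded above and below by positive constants. If the relative error at iteration $k$ is $O(k^{-\gamma})$ with $\gamma>1/2$, the method converges R-linearly in every dimension, from every starting point and positive definite matrix. For every $\gamma<1/2$ and every dimension $n\ge2$, there is an objective and a start for which it fails with errors of that size. For a bisection search, the critical truncation function is therefore $\frac12\log_2k$. The borderline case is not decided.

## Introduction.

The general convergence theorems of nonlinear programming (see [3], [4]) are often applied to conceptual algorithms, in which each iteration calls an infinite subprocedure. Meyer and Polak [5] proposed to implement such an algorithm by stopping the subprocedure after $\ell(k)$ steps at iteration $k$. They considered descent algorithms without memory, under compactness, continuity and monotonicity hypotheses, and showed that any $\ell(k)\to\infty$ will do. The schedule needs no information about the problem. They left algorithms with memory for further study.

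We take up this question for the classical algorithm with memory, the variable metric method of Davidon, Fletcher and Powell [1], [2] (DFP). With exact searches it converges on uniformly convex functions [6] and generates the same points as the BFGS method [7]. With inexact searches the two methods differ. The Wolfe conditions suffice for BFGS [10] and for each member of the restricted Broyden class other than DFP [11].

For DFP itself, Lenard [9] gave conditions on the search errors which preserve the rate of convergence. Yuan [12] proved convergence when the gradient norms are eventually nonincreasing or the steps are summable. Recently, Liu, Wang, Wen, Yuan and Zhang [13] showed that DFP can fail on a uniformly convex $C^2$ function for every fixed pair of Wolfe constants. They also showed that it converges in the plane if the Hessian is locally Lipschitz. On the class of uniformly convex $C^2$ functions, then, no fixed tolerance is adequate, and one must ask how fast the tolerance has to decrease.

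We show that, on this class, the critical exponent is $1/2$ in every dimension $n\ge2$. Errors of order $k^{-\gamma}$ give R-linear convergence if $\gamma>1/2$ (Theorem 1), and can destroy convergence if $\gamma<1/2$ (Theorem 2). Consequently, $0.51\log_2k$ bisections at iteration $k$ are enough for every problem in the class, while $0.49\log_2k$ are not (Theorem 3). To our knowledge, no problem-independent schedule of polynomially decaying tolerances was previously known to suffice, and none was known to fail.

The main work is the proof of convergence in Sections I–III. It starts from the trace argument of Powell [6], which relies on the monotonicity of a certain scalar sequence. An arbitrarily small search error can destroy this monotonicity if the stored matrix is ill conditioned. We show that the iterates can travel only a short distance, on average, before the loss is recovered. The example in Section IV adapts the spiral construction of [13]. Section V applies both results to bisection.

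## I. A Model for the Memory of the DFP Method.

Norms of vectors are Euclidean. We consider the following class of problems.

**Hypothesis 1.** The function $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $0<\mu\le L$.

Let $x^*$ be the minimizer of $f$.

**Algorithm 1.**

*Step 0:* Choose $x_0$ and a symmetric positive definite matrix $H_0$. Set $k=0$.

*Step 1:* Set $g_k=\nabla f(x_k)$. If $g_k=0$, stop.

*Step 2:* Choose $\alpha_k>0$. Set $s_k=-\alpha_kH_kg_k$, $x_{k+1}=x_k+s_k$ and $y_k=\nabla f(x_{k+1})-g_k$.

*Step 3:* Set
$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{y_k^Ts_k},\tag{1}$$
increase $k$ by one and go to Step 1.

Since $y_k^Ts_k>0$, all the $H_k$ are positive definite. Their inverses $B_k$ satisfy
$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{2}$$

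**Definition 1.** The *error* of the $k$th search is $\theta_k=g_{k+1}^Ts_k/g_k^Ts_k$.

The conceptual algorithm has $\theta_k=0$. If $\theta_k\to0$ along an infinite sequence, the next hypothesis holds once finitely many terms have been discarded.

**Hypothesis 2.** Algorithm 1 does not stop, and $|\theta_k|\le\mu/(8L)$ for all $k$.

Hypotheses 1 and 2 are assumed in Propositions 1–5. In Sections I and II, $C$ denotes positive constants depending only on $\mu$ and $L$. Write $f_k=f(x_k)$, $\Delta_k=f_k-f(x^*)$ and $\tau_k=\theta_k/(1-\theta_k)$. The numbers $\Delta_k$, $|g_k|^2$ and $|x_k-x^*|^2$ agree up to factors $C$.

**Definition 2.** We set
$$m_k=\frac1{g_k^TH_kg_k},\qquad S_k=B_k-m_kg_kg_k^T,\qquad \varepsilon_{k+1}=2m_k|\tau_k||y_k|,$$
$$P_k(z)=g_k^T(x_k-z),\qquad N_k(z)=(z-x_k)^TS_k(z-x_k).$$
The distance between two indices is $d(j,k)=|x_j-x_k|+|f_j-f_k|^{1/2}$.

Observe that
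$$y_k^Ts_k=(1-\theta_k)\alpha_k/m_k.\tag{3}$$

**Proposition 1.** We have $f_k-f_{k+1}\ge\mu|s_k|^2/4$, $N_k\ge0$ and $N_k(x_{k+1})=0$. For $k\ge1$ and all $z$,
$$N_k(z)\ge N_{k-1}(z)+(m_{k-1}-m_k)P_k(z)^2-\varepsilon_k|P_k(z)|\,|z-x_k|,\tag{4}$$
$$\operatorname{tr}S_k\le\operatorname{tr}S_{k-1}+(m_{k-1}-m_k)|g_k|^2+C\varepsilon_k\sqrt{\Delta_{k-1}}+L.\tag{5}$$
Moreover,
$$|P_j(z)-P_k(z)|\le C\,d(j,k)\big(|z-x_k|+d(j,k)\big)\quad\text{for all }j,k,\tag{6}$$
$$d(j,k)^2/C\le P_j(x_k)\le C\,d(j,k)^2\quad\text{for }j<k.\tag{7}$$

*Proof.* We have $g_{k+1}^Ts_k=-\tau_ky_k^Ts_k$ and $|\tau_k|\le\mu/(4L)$. Hence
$$f_k-f_{k+1}\ge\tau_ky_k^Ts_k+\mu|s_k|^2/2\ge\mu|s_k|^2/4.$$
The Cauchy–Schwarz inequality gives $S_k\succeq0$, and $S_kH_kg_k=0$ gives $S_ks_k=0$. Thus (2) becomes
$$B_{k+1}=S_k+m_k(g_{k+1}+\tau_ky_k)(g_{k+1}+\tau_ky_k)^T+\frac{y_ky_k^T}{y_k^Ts_k}.$$
Evaluating this form at $z-x_{k+1}$ and dropping nonnegative terms gives (4). Taking traces gives (5), since $|y_k|^2\le Ly_k^Ts_k$ and $|g_{k+1}|+|y_k|\le C\sqrt{\Delta_k}$.

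The number $P_j(x_k)-(f_j-f_k)$ lies between $\mu|x_j-x_k|^2/2$ and $L|x_j-x_k|^2/2$. This proves (7). It also proves (6), because
$$P_j(z)-P_k(z)=(g_j-g_k)^T(x_k-z)+P_j(x_k).\qquad\blacksquare$$

## II. Excursion Estimates.

For exact searches, the sequence $m_k$ increases. We measure the failure of this property by the distance travelled while $m_k$ is below a level which it had previously reached. All intervals of indices are intervals of integers.

**Definition 3.** Let $i<j$ and $t>0$. An *excursion of $[i,j]$ at level $t$* is an interval $[p,q)$, with $i<p<q\le j$, such that

(i) $m_{p-1}\ge t$, and $m_k<t$ for $p\le k<q$;

(ii) either $m_q\ge t$ or $q=j$.

Its *endpoints* are $p$ and $q$. Its *size* $D$ is the $d$-diameter of $[p,q]$. For $r>0$ we set
$$F_{[i,j]}(r)=\sum_{i<k<j}\varepsilon_k+\int_0^\infty\sum\min(D,r)\,dt,$$
where the inner sum is over the excursions at level $t$. We call $[i,j]$ *dominated* if $m_k\le m_i$ for $i\le k<j$.

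We shall use three elementary facts.

(a) If two excursions overlap or are adjacent, then one contains the other.

(b) The excursions of a subinterval $[i',j']$ are the excursions of $[i,j]$ which start in $(i',j')$, cut off at $j'$. Hence, if the interiors of a family of subintervals cover each index at most twice, their functions $F$ add up to at most $2F_{[i,j]}$.

(c) Let $k(t)$ be the first $k\ge i$ with $m_k\ge t$. For $i\le a\le b<j$ and any numbers $h_k$,
$$\sum_{k=a+1}^b(m_{k-1}-m_k)h_k=\int_0^\infty\sum\big(h_p\mathbf 1_{a<p\le b}-h_q\mathbf 1_{a<q\le b}\big)\,dt-\int_{\{t:\ a<k(t)\le b\}}h_{k(t)}\,dt.\tag{8}$$
Indeed, each downward crossing of the level $t$ starts an excursion, and each upward crossing either ends one or occurs at $k(t)$. On a dominated interval the last integral is absent.

The first estimate says that $B_k$ retains nearly all of the value $m_i$ in the direction of the current gradient, even when $m_k$ is much smaller than $m_i$. It is essential that its constant does not depend on $\Lambda$.

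**Proposition 2.** For every $\Lambda\ge1$ there is an $R_0>0$, depending only on $\Lambda$, $f$ and $x_0$, with the following property. If $0<R\le R_0$ and $[i,j]$ is dominated, then
$$B_k\succeq(m_i-\eta)g_kg_k^T-\eta R^2I\quad(i\le k<j),\qquad\text{where }\ \eta=\frac CR\,F_{[i,j]}(R/\Lambda).$$

*Proof.* Put $r=R/\Lambda$ and $F=F_{[i,j]}(r)$.

*(i) Removal of small excursions.* Call an index in $[i,j)$ *exposed* if it belongs to no excursion of size less than $r$. The index $i$ is exposed.

Let $a$ be exposed, and let $b\in(a,j)$ be such that no index strictly between $a$ and $b$ is exposed. By (a), the intermediate indices, if any, lie in a single excursion of size less than $r$. Hence $(a,b]$ has diameter less than $r$.

Let $w=w(a,b)$ be the part of $F$ contributed by the $\varepsilon_k$ with $k\in(a,b]$ and by the excursions with an endpoint in $(a,b]$. Then $w\le F$, and the sum of $w$ over consecutive exposed pairs is at most $2F$. If $b$ is also exposed, then
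$$|m_a-m_b|\le w/r.\tag{9}$$
Indeed, at each level between $m_a$ and $m_b$ there is an excursion containing exactly one of $a,b$. It has an endpoint in $(a,b]$ and size at least $r$.

Whether or not $b$ is exposed, write $z=x_b+u$, $A=P_b(z)=-g_b^Tu$ and $U=|u|+r$. Put $h_k=P_k(z)^2-A^2$. Then $h_b=0$ and, by (6),
$$|h_k-h_{k'}|\le C\,d(k,k')\,U(|A|+rU)\qquad(k,k'\in(a,b]).$$
Consider the contribution of an excursion $[p,q)$ to (8).

- If both endpoints are in $(a,b]$, then $d(p,q)\le\min(D,r)$.
- If only $p$ is, the excursion contains $b$, and $d(p,b)\le\min(D,r)$.
- If only $q$ is, the excursion contains $a$. Thus $D\ge r$ and $d(q,b)\le\min(D,r)$.

Summing (4), we therefore obtain
$$N_b(x_b+u)\ge N_a(x_b+u)+(m_a-m_b)A^2-CwU(|A|+rU).\tag{10}$$

*(ii) Certificates.* A *certificate* for an index $a$ is either the pair $(0,0)$, or a pair $(c,\lambda)$ of positive numbers such that $crR\le\lambda\le cR^2$ and
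$$N_a(z)\ge\lambda\big(f_a-f(z)\big)-\frac{\lambda^2}{4c}\qquad\text{for all }z.$$
In the second case put $G=\lambda/(2c)$, so that $rR/2\le G\le R^2/2$.

Let $(c,\lambda)$ be a certificate for $a$, and let $E(u)=f(x_b+u)-f_b-g_b^Tu$. Suppose that
$$A>0,\qquad 0<\sigma r\le4A/R.\tag{11}$$
Apply (10) at $u/\sigma$ and multiply by $\sigma^2$. The left side is again $N_b(x_b+u)$, by homogeneity. By (11) and $r\le R$, the error term becomes
$$Cw(|u|+\sigma r)\big(A+r(|u|+\sigma r)\big)\le C_1\frac wR\big(A^2+R^2E(u)\big),$$
where $C_1$ depends only on $\mu$ and $L$. Set
$$c'=c+m_a-m_b-C_1w/R,\qquad\lambda'=\lambda+(C_1+1)wR.$$
Using the certificate and $f_a\ge f_b$, we find
$$N_b(x_b+u)\ge c'A^2-c(A-\sigma G)^2-\lambda\sigma^2E(u/\sigma)-C_1wR\,E(u).\tag{12}$$
For the certificate $(0,0)$, this holds without the two middle terms, because $N_a\ge0$.

*(iii) Propagation.* Suppose that $b$ is exposed and that $c'R^2>\lambda'$. We claim that $(c',\lambda')$ is a certificate for $b$, provided $R_0$ is small enough.

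By (9), $\lambda'\ge c'rR>0$. With $G'=\lambda'/(2c')$, we must show that
$$N_b(x_b+u)\ge\lambda'\big(A-E(u)-G'/2\big)=c'A^2-c'(A-G')^2-\lambda'E(u).$$
Since $N_b\ge0$, we may assume that $A>E(u)+G'/2$. If $(c,\lambda)=(0,0)$, the claim now follows from (12). Otherwise it suffices to find $\sigma$ satisfying (11) and
$$c(A-\sigma G)^2+\lambda\big(\sigma^2E(u/\sigma)-E(u)\big)\le c'(A-G')^2+wR\,E(u).\tag{13}$$

If $A\ge4(L/\mu)R^2$, take $\sigma=A/G$, which satisfies (11). The left side of (13) is at most $\lambda L|u|^2/2\le c'R^2(L/\mu)A$. The right side is at least $c'A^2/4$. Thus (13) holds.

If $A<4(L/\mu)R^2$, define $\sigma$ by
$$\sigma G=G'+\vartheta(A-G'),\qquad\vartheta=\max\big(0,\,1-\sqrt{c'/c}\,\big).$$
Then $c(A-\sigma G)^2\le c'(A-G')^2$. Also $\sigma G$ lies between $A$ and $G'$, so $\sigma G\le2A$ and (11) holds.

Let $C_\Lambda$ denote constants depending only on $\Lambda,\mu,L$. The numbers $A,G,G'$ lie in $[R^2/(4\Lambda),\,4(L/\mu)R^2]$. Hence $1/C_\Lambda\le\sigma\le C_\Lambda$ and $|u|\le CR$. Furthermore,
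$$\lambda(\sigma-1)=(\lambda'-\lambda)+2(c-c')G'+2c\vartheta(A-G').$$
By (9), $c\vartheta\le|c-c'|\le(\Lambda+C_1)w/R$. It follows that $\lambda|\sigma-1|\le C_\Lambda wR$.

Let $\omega(t)$ be the supremum of $\|\nabla^2f(x+v)-\nabla^2f(x)\|$ over $f(x)\le f_0$ and $|v|\le t$. Then $\omega(t)\to0$ as $t\to0$. With $v=u/\sigma$,
$$\Big|\frac{d}{d\sigma}\,\sigma^2E(u/\sigma)\Big|=\sigma\,|2E(v)-v^T\nabla E(v)|\le2\sigma\,\omega(|v|)\,|v|^2.$$
Integrating between $1$ and $\sigma$, we get
$$\lambda\,|\sigma^2E(u/\sigma)-E(u)|\le C_\Lambda\,\omega(C_\Lambda R)\,wR\,E(u).$$
Choose $R_0$ so that $C_\Lambda\omega(C_\Lambda R_0)\le1$. Then (13) holds, and the claim is proved.

*(iv) Conclusion.* Give $i$ the certificate $(0,0)$, and proceed through the exposed indices in order. Use $(c',\lambda')$ when $c'R^2>\lambda'$, and $(0,0)$ otherwise. In either case the quantity $m_a+c-\lambda/R^2$ decreases by at most $(2C_1+1)w/R$. Thus every exposed $a$ has a certificate with
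$$m_a+c\ge m_i-CF/R,\qquad\lambda\le CFR.$$

Now let $b\in(i,j)$ be arbitrary, and let $a$ be the last exposed index before $b$. For $A>0$ use (12) with $\sigma=A/G$, or with any $\sigma$ satisfying (11) if $c=0$. This gives
$$u^TB_bu=N_b(x_b+u)+m_bA^2\ge(m_i-CF/R)A^2-CFR\,|u|^2.$$
For $A<0$ replace $u$ by $-u$. The case $A=0$ is trivial, and the case $k=i$ follows from $S_i\succeq0$. ∎

Next we show that $m_k$ must return nearly to $m_i$ during any long displacement.

**Proposition 3.** Let $\Lambda$, $R$ and $[i,j]$ be as in Proposition 2, and let $M\ge1$. Suppose that $i<p_0<j$, that $d(p_0,j)\ge2MR$, and that $m_k\le\bar m$ for $p_0\le k<j$. Then
$$m_i-\bar m\le\frac CR\Big(F_{[i,j]}(R/\Lambda)+\frac{F_{[i,j]}(R)}M\Big).$$

*Proof.* For as long as possible, let $p_{\nu+1}$ be the first index in $(p_\nu,j]$ at distance at least $R$ from $p_\nu$. By the triangle inequality, the distances $d(p_\nu,p_{\nu+1})$ add up to at least $MR$.

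For a block $[a,b]=[p_\nu,p_{\nu+1}]$, let $w$ be the part of $F_{[i,j]}(R)$ contributed by the $\varepsilon_k$ with $a<k<b$ and by the excursions $[p,q)$ with $a<q<b$. These parts are disjoint for different blocks. We can therefore select a block with
$$T:=d(a,b)\ge R,\qquad w/T\le F_{[i,j]}(R)/(MR).$$

Put $z=x_b$ and $h_k=P_k(z)^2$. For $k,k'\in[a,b)$ we have $d(k,k')\le2R$ and $d(k,b)\le2T$. By (6) and (7),
$$|h_k-h_{k'}|\le C\,d(k,k')T^3,\qquad|P_k(z)|\,|z-x_k|\le CT^3,\qquad h_a\ge T^4/C.$$
Sum (4) over $a<k<b$ and use (8). Three kinds of excursion contribute.

- One which starts in $(a,b)$ but does not end there contributes $h_p\ge0$.
- One which starts and ends there contributes at least $-C\min(D,R)T^3$.
- One which only ends there contains $a$, and contributes at least $-h_a-C\min(D,R)T^3$. Its level lies in $(m_a,\bar m]$, and there is at most one such excursion at each level.

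Consequently,
$$0=N_{b-1}(z)\ge N_a(z)-(\bar m-m_a)h_a-CwT^3.$$
On the other hand, Proposition 2 gives $N_a(z)+m_ah_a\ge(m_i-\eta)h_a-\eta R^2T^2$. Combining these inequalities and dividing by $h_a$, we obtain $m_i-\bar m\le C\eta+Cw/T$. ∎

Concavity alone allows $F(r)$ to grow linearly in $r$. Proposition 3 forces it to grow more slowly than any power.

**Proposition 4.** For every $\zeta\in(0,1)$ there is a constant $C_\zeta$, depending only on $\zeta$, $f$ and $x_0$, such that for every interval $[i,j]$, dominated or not,
$$F_{[i,j]}(r)\le C_\zeta\,(r/r_0)^\zeta F_{[i,j]}(r_0)\qquad(0<r_0\le r).$$

*Proof.* The function $F=F_{[i,j]}$ is nonnegative, nondecreasing, concave and piecewise linear. Its right derivative $F'(r)$ is the integral over $t$ of the number of excursions at level $t$ of size greater than $r$.

Fix $M,\Lambda\ge1$ and $R\le R_0$, and put $R'=2MR$. Let $p_0=i+1$. Let $p_{\nu+1}$ be the first index in $(p_\nu,j]$ at distance at least $R'$ from $p_\nu$, or $j+1$ if there is none. Put $J_\nu=[p_\nu,p_{\nu+1})$.

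Suppose that an excursion $[p,q)$ of size greater than $4R'$ starts in $J_\nu$. Since $J_\nu$ has diameter at most $2R'$, we have $q\ge p_{\nu+1}$. If $d(p_{\nu+1}-1,p_{\nu+1})\ge R'$, put $[p',j')=[p_{\nu+1}-1,p_{\nu+1})$. Otherwise $J_\nu\cup J_{\nu+1}$ has diameter at most $4R'$, so $q\ge p_{\nu+2}$, and we put $[p',j')=[p_{\nu+1},p_{\nu+2})$. In both cases $[p',j')$ depends only on $\nu$, is contained in the excursion, and satisfies $d(p',j')\ge R'$.

Let $\bar m$ be the maximum of $m_k$ on $[p',j')$, and let $i'$ maximize $m_k$ on $[p_\nu-1,p')$. The excursions under consideration have levels in $(\bar m,m_{i'}]$, with at most one at each level. If any exists, then $[i',j']$ is dominated, and Proposition 3 bounds $m_{i'}-\bar m$.

The interior of $[i',j']$ lies in $J_\nu\cup J_{\nu+1}$. Summing over $\nu$ by (b), and writing $r=4R'=8MR$, we get
$$F'(r)\le\frac Cr\Big[M\,F\Big(\frac r{8M\Lambda}\Big)+F\Big(\frac r{8M}\Big)\Big]\qquad(0<r\le R_0).\tag{14}$$

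First choose $M$ so that $C(8M)^{-\zeta}\le\zeta/2$. Then choose $\Lambda$ so that $CM(8M\Lambda)^{-\zeta}\le\zeta/2$. This fixes $R_0$. Put $\Phi(r)=8M\Lambda\,(r/r_0)^\zeta F(r_0)$.

By concavity, $F\le\Phi$ on $[r_0,8M\Lambda r_0]$. If $F\le\Phi$ on $[r_0,r_1]$ with $r_1\ge8M\Lambda r_0$, then (14) gives $F'\le\Phi'$ for $r_1\le r\le\min(8Mr_1,R_0)$. By induction, $F(r)\le\Phi(r)$ whenever $r_0\le r\le R_0$.

Finally, the iterates lie in a bounded level set, so all sizes are at most some $D_{\max}$ depending only on $f$ and $x_0$. Hence $F(r)\le\max(1,D_{\max}/R_0)F(r_2)$ for $r\ge r_2\ge R_0$. Taking $r_2=\max(r_0,R_0)$ covers the remaining values of $r$. ∎

## III. Truncations Which Preserve Convergence.

**Hypothesis 3.** For some $\delta\in(0,1]$, $\ \sum_{k\ge i}\theta_k^2=O(i^{-\delta})$.

This holds whenever $\theta_k=O(k^{-\gamma})$ with $\gamma>1/2$. In this section $C$ may also depend on $f$ and on the sequence generated, but not on any index.

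**Proposition 5.** Under Hypotheses 1–3, $\ \operatorname{tr}B_j+\sum_{k<j}\alpha_k=O(j)$.

*Proof.* Let $i<j\le i^2$, and consider the excursions of $[i,j+1]$. Put
$$\hat m=\max_{i\le k\le j}m_k,\qquad W=\int_0^{\hat m}\Delta_{k(t)}\,dt.$$
Since $m_k\ge t$ implies $k\ge k(t)$,
$$m_j\Delta_j\le W,\qquad\sum_{i\le k<j}m_k(\Delta_k-\Delta_{k+1})\le W.\tag{15}$$
Define
$$Y=\sum_{i<k\le j}\varepsilon_k\sqrt{\Delta_{k-1}},\qquad Z=\int_0^\infty\sum\sqrt{\Delta_p}\;d(p,q)\,dt.$$
We first show that $Y+Z$ is small compared with $W$.

For each integer $\nu$, let $I_\nu$ be the set of $k\in[i,j]$ with $4^{-\nu-1}<\Delta_k\le4^{-\nu}$. Let $\hat m_\nu$ be the maximum of $m_k$ over those $k\in[i,j]$ with $\Delta_k>4^{-\nu-2}$, or $0$ if there are none. Summing a geometric series at each level $t$ gives
$$\sum_\nu4^{-\nu}\hat m_\nu\le CW.$$
By Proposition 1, $\sum_{k\in I_\nu}|s_k|^2\le C4^{-\nu}$. The Cauchy–Schwarz inequality and Hypothesis 3 now give
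$$Y\le C\sum_\nu\hat m_\nu2^{-\nu}\sum_{k\in I_\nu}|\theta_k||s_k|\le Ci^{-\delta/2}W.$$

Let an excursion $[p,q)$ start in $I_\nu$. Let $[i',j']$ be the interval whose interior is $(I_\nu\cup I_{\nu+1})\setminus\{i\}$, and let $D'$ be the size of the excursion cut off at $j'$. We always have $d(p,q)\le C2^{-\nu}$. If $q\le j'$, then $D'\ge d(p,q)$. If $q>j'$, then $\Delta_{j'}\le4^{-\nu-2}$, so $D'\ge2^{-\nu-2}$. In both cases $d(p,q)\le C\min(D',2^{-\nu})$.

Apply Proposition 4 with $\zeta=\delta/16$ and $r_0=2^{-\nu}j^{-2}$. The excursions starting in $I_\nu$ contribute to $Z$ at most
$$C2^{-\nu}F_{[i',j']}(2^{-\nu})\le Cj^{2\zeta}\,2^{-\nu}\Big(\sum_{i'<k<j'}\varepsilon_k+r_0\,j\,\hat m_\nu\Big).$$
Here we used that $[i',j']$ has at most $j$ excursions at each level, and none above $\hat m_\nu$. Summing over $\nu$ gives $Z\le Cj^{2\zeta}(Y+W/j)$. Since $i<j\le i^2$,
$$Y+Z\le Ci^{-\delta/4}W.\tag{16}$$

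Now sum (5) over $i<k\le b$, where $i\le b\le j$, and apply (8) with $h_k=|g_k|^2$. Because $|g_p|^2-|g_q|^2\le C\sqrt{\Delta_p}\,d(p,q)$, we obtain
$$\operatorname{tr}S_b\le\operatorname{tr}S_i+Lj+C(Y+Z)+\int_0^\infty\sum_{p\le b<q}|g_p|^2\,dt-\int_{\{t:\ i<k(t)\le b\}}|g_{k(t)}|^2\,dt.\tag{17}$$

Take first $b=k(\hat m)$. No excursion contains this index, and the last integral is at least $(W-m_i\Delta_i)/C$. We also have $\operatorname{tr}S_b\ge0$ and $m_i\Delta_i\le C\operatorname{tr}B_i$. For all large $i$, (16) and (17) therefore give
$$W\le C(\operatorname{tr}B_i+j).$$

Take next $b=j$. At each level at most one excursion contains $j$, and it has $p>k(t)$. Thus the first integral in (17) is at most $CW$. By (3) and Proposition 1, $\alpha_k\le Cm_k(\Delta_k-\Delta_{k+1})$. Using (15), we conclude that
$$\operatorname{tr}B_j+\sum_{i\le k<j}\alpha_k\le C(\operatorname{tr}B_i+j).$$
Hence $V_j=\operatorname{tr}B_j+\sum_{k<j}\alpha_k$ satisfies $V_j\le C(V_{\lceil\sqrt j\rceil}+j)$ for all large $j$. By induction, $V_j=O(j)$. ∎

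**Theorem 1.** Let $f$ satisfy Hypothesis 1, and let $x_0$ and $H_0\succ0$ be arbitrary. Suppose that Algorithm 1 generates an infinite sequence whose errors satisfy Hypothesis 3, for example $\theta_k=O(k^{-\gamma})$ with $\gamma>1/2$. Then $x_k\to x^*$ R-linearly, and $\sum_{k<j}(\alpha_k+1/\alpha_k)=O(j)$.

*Proof.* Discard finitely many terms so that Hypothesis 2 holds. Put $\rho_k=y_k^TH_ky_k/y_k^Ts_k$. We have
$$\frac{|H_ky_k|^2}{y_k^TH_ky_k}\ge\frac{y_k^TH_ky_k}{|y_k|^2}\ge\frac{\rho_k}L.$$
By (1), $0<\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k-\rho_k/L+1/\mu$. Hence $\sum_{k<j}\rho_k=O(j)$.

The inequality $(y_k^Ts_k)^2\le(y_k^TH_ky_k)(s_k^TB_ks_k)$ and (3) give $\alpha_k\rho_k\ge1-\theta_k$. Together with Proposition 5, this proves the assertion about the step lengths.

The sum of the first two terms on the right of (1) annihilates $y_k$, so its quadratic form has the same value at $g_{k+1}$ as at $g_k$. Evaluating (1) at $g_{k+1}$ and using (3), we find
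$$\frac{m_k}{m_{k+1}}=1-\frac{1-\theta_k}{\alpha_k\rho_k}+\frac{\theta_k^2\alpha_k}{1-\theta_k}.$$
At least half of the indices $k<j$ satisfy $\alpha_k+\rho_k\le C$. Also $\sum_{k<j}\theta_k^2\alpha_k=o(j)$, because $\theta_k\to0$. Using $1+t\le e^t$, we obtain $1/m_j\le Ce^{-j/C}$. Finally, $S_j\succeq0$ gives
$$|g_j|^2\le\operatorname{tr}B_j/m_j\le Cje^{-j/C}.\qquad\blacksquare$$

**Remark.** If in addition $\|\nabla^2f(x)-\nabla^2f(x^*)\|=O(|x-x^*|)$, the convergence is Q-superlinear. Under this condition and $\sum|x_k-x^*|<\infty$, Dennis and Moré [8] showed that the DFP matrices satisfy $(B_k-\nabla^2f(x^*))s_k=o(|s_k|)$. It follows that $\alpha_k=(1-\theta_k)s_k^TB_ks_k/y_k^Ts_k\to1$, and hence $g_{k+1}=y_k-B_ks_k/\alpha_k=o(|s_k|)$.

## IV. Truncations Which Destroy Convergence.

We now show that the exponent $1/2$ cannot be lowered. The spiral, the alternating radial perturbation of the gradient, and the separation and interpolation arguments follow [13]. The new features are errors which decay at a prescribed rate, and step lengths which a bisection search will actually return.

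**Theorem 2.** Let $n\ge2$, $0\le\gamma<1/2$ and $0<c\le1/2$. There exist a $C^2$ function $f$ on $\mathbb R^n$, whose Hessian is Hölder continuous and satisfies $\|\nabla^2f(x)-I\|\le c$ for all $x$, together with $x_0$, $H_0\succ0$ and an infinite sequence generated by Algorithm 1, such that for all $k$:

(i) $0<\theta_k\le c(k+1)^{-\gamma}$;

(ii) $\alpha_k$ is an integer power of $2$;

(iii) $|g_k|\ge1/2$.

*Proof.* It suffices to take $n=2$. For larger $n$, add half the squared norm of the remaining coordinates, start those coordinates at zero, and extend $H_0$ by an identity block.

Choose $\beta\in(0,1)$ small and $a\in(1/2,1)$ close to $1/2$, so that
$$\gamma':=1-a(1+\beta)>\max(\gamma,a\beta).$$
Put $\sigma_k=k^{-a}$ and $\xi=1+a(1-\beta)<2$. Then $k^\xi\sigma_k^2=k^{\gamma'}$ and $\sigma_k^{\beta-1}=k^{\xi-1}$.

We number the iterations from a large integer $K$. The symbols $O$ and $o$ refer to $K\to\infty$, uniformly in $k\ge K$. We write $X\approx X'$ if $X/X'\in[0.9,1.1]$ for large $K$. The sequence is constructed first, and the function afterwards.

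*(a) Form of the sequence.* Let $(e_k,t_k)$ be positively oriented orthonormal frames. In the $k$th frame we require
$$x_k=\binom{r_k}0,\qquad g_k=\binom{v_k}{-u_k},\qquad B_k=\begin{pmatrix}q_kv_k^2&w_k\\w_k&h_k\end{pmatrix},$$
where
$$v_k=r_k+(-1)^k\sigma_k^{1+\beta},\qquad u_k=\frac{U_k}{q_{k-1}\sigma_k}.$$
The parameter $U_k$ is to be chosen in $[4,8]$ for even $k$, and in $[1,2]$ for odd $k$.

Start with $r_K=h_K=1$, $w_K=0$ and $q_{K-1}=q_K=K^\xi$. The induction hypothesis is that, for every admissible $U_k$, the matrix $B_k$ is positive definite, depends continuously on $U_k$, and satisfies
$$\max\big(|r_k-1|,\ |w_k|,\ |h_k-1|,\ |q_k/q_{k-1}-1|\big)\le10^{-3},\qquad q_k\ge k^\xi.\tag{18}$$
In particular, $u_k=O(\sigma_kk^{-\gamma'})$.

*(b) The step.* Define a small angle $\varphi=\varphi_k$ by
$$\tan\varphi=\frac{v_kh_k+u_kw_k}{u_kq_kv_k^2+v_kw_k}.$$
Then $\varphi\approx\sigma_k/U_k$. Rotate the frame through $\varphi$ to obtain $(e_{k+1},t_{k+1})$, and put $r_{k+1}=r_k\cos\varphi$. This gives $s_k=r_k\sin\varphi\;t_{k+1}$. In the $k$th frame $t_{k+1}=(-\sin\varphi,\cos\varphi)$, and multiplication shows that $B_ks_k=-\alpha_kg_k$, where
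$$\alpha_k=\frac{r_k\sin\varphi\,(q_kv_k^2\sin\varphi-w_k\cos\varphi)}{v_k}\approx\frac{q_{k-1}\sigma_k^2}{U_k^2}.$$
As $U_k$ traverses its interval, $\alpha_k$ varies continuously by a factor greater than $2$. Fix $U_k$ so that (ii) holds. Since $2a>1$, we have $r_{k+1}=\prod_{l=K}^k\cos\varphi_l=1+o(1)$.

*(c) The update.* Let $U_{k+1}$ be any admissible value. The components of $y_k$ in the new frame are
$$y^e=v_{k+1}-v_k\cos\varphi+u_k\sin\varphi=O(\sigma_k^{1+\beta}),$$
$$y^t=v_k\sin\varphi+u_k\cos\varphi-u_{k+1}=(1+o(1))\,r_k\sin\varphi.$$
Thus $y_k^Ts_k>0$, and (2) defines a positive definite $B_{k+1}$, continuous in $U_{k+1}$. The secant equation $B_{k+1}s_k=y_k$ gives $w_{k+1}=o(1)$ and $h_{k+1}=1+o(1)$.

Put $z=e_{k+1}-(y^e/y^t)t_{k+1}$. By (2),
$$q_{k+1}v_{k+1}^2=z^TB_kz+o(1)=q_kv_k^2(z^Te_k)^2+O(1).$$
Let $b=(u_k-u_{k+1})/\sin\varphi$. Since $|U_k-U_{k+1}|\ge2$,
$$b\approx\frac{U_k(U_k-U_{k+1})}{q_k\sigma_k^2}=O(k^{-\gamma'}).$$
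We compute
$$z^Te_k=\frac{y^t\cos\varphi+y^e\sin\varphi}{y^t}=\frac{v_{k+1}\sin\varphi+u_k-u_{k+1}\cos\varphi}{v_k\sin\varphi+u_k\cos\varphi-u_{k+1}}=\frac{v_{k+1}+b}{v_k+b}+O(1/q_k).$$
Therefore
$$q_{k+1}=q_k\Big(1+\frac{b\,(v_k-v_{k+1})}{v_{k+1}(v_k+b)}\Big)^2+O(1).$$
Now $v_k-v_{k+1}=(-1)^k(2+o(1))\sigma_k^{1+\beta}$, and $b$ also has the sign $(-1)^k$. It follows that
$$q_{k+1}-q_k\approx4U_k\,|U_k-U_{k+1}|\,k^{\xi-1}.$$
The increment thus lies between $7k^{\xi-1}$ and $250k^{\xi-1}$. Hence $q_{k+1}\ge(k+1)^\xi$ and $q_{k+1}/q_k=1+O(1/k)$. This proves (18) for $k+1$.

The errors are
$$\theta_k=\frac{u_{k+1}}{v_k\sin\varphi_k+u_k\cos\varphi_k}=O(k^{-\gamma'}),$$
and they are positive. Since $\gamma'>\gamma$, assertion (i) holds after renumbering from zero if $K$ is large. Assertion (iii) follows from (18).

*(d) The function.* There is a $c_0>0$, independent of $K$, such that $|x_j-x_k|\ge3c_0\sigma_k$ for all $j>k$. To see this, consider the total angle $\sum_{k\le l<j}\varphi_l$. If it is at most $\pi$, the angular separation is at least $\varphi_k$, which suffices. Otherwise, note that an angle $\pi$ is accumulated before the index $2k$, because $a<1$. Up to that index each $\varphi_l$ is at least a constant times $\sigma_k$. Hence so are $\sum_{k\le l<j}\varphi_l^2$ and $r_k-r_j$.

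Let $\chi$ be smooth, supported in the unit disc, and equal to $1$ near the origin. Define
$$f(x)=\frac{|x|^2}2+\sum_{k\ge K}\chi\Big(\frac{x-x_k}{c_0\sigma_k}\Big)(g_k-x_k)^T(x-x_k).$$
The terms of the sum have disjoint supports. Since $\gamma'>a\beta$, we have $|g_k-x_k|=O(\sigma_k^{1+\beta})$. The $k$th term therefore has second derivatives $O(\sigma_k^\beta)$ and third derivatives $O(\sigma_k^{\beta-1})$. Thus the sum converges in $C^2$, the Hessian of $f$ is $\beta$-Hölder continuous, and $\|\nabla^2f-I\|\le c$ for large $K$. Finally, $\nabla f(x_k)=g_k$ for every $k$. ∎

## V. Application to a Bisection Search.

We now insert a specific subprocedure in Step 2 of Algorithm 1. Let $\psi(\alpha)=f(x_k-\alpha H_kg_k)$, and let $j$ be a nonnegative integer.

**Algorithm 2.**

*Step 0:* By doubling or halving from $\alpha=1$, find the integer $\nu$ with $\psi'(2^\nu)\le0<\psi'(2^{\nu+1})$.

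*Step 1:* Bisect $[2^\nu,2^{\nu+1}]$ exactly $j$ times, keeping $\psi'\le0$ at the left endpoint and $\psi'>0$ at the right endpoint.

*Step 2:* Return the left endpoint as $\alpha_k$.

**Theorem 3.** Let $\ell(\cdot)$ take nonnegative integer values, and let Algorithm 1 use Algorithm 2 with $j=\ell(k)$ at iteration $k$.

(i) Suppose that $\liminf\ell(k)/\log_2k>1/2$. Then for every $n$, every $f$ satisfying Hypothesis 1, and every $x_0$ and $H_0\succ0$, the method stops at $x^*$ or converges to it R-linearly.

(ii) Suppose that $\limsup\ell(k)/\log_2k<1/2$. Then for every $n\ge2$ there are an $f$ satisfying Hypothesis 1, an $x_0$ and an $H_0\succ0$ for which $|g_k|\ge1/2$ for all $k$.

*Proof.* Let $\alpha^*$ minimize $\psi$. Algorithm 2 gives $0\le\alpha^*-\alpha_k\le2^{-\ell(k)}\alpha^*$. By Hypothesis 1, $0\le\theta_k\le(L/\mu)2^{-\ell(k)}$. Thus (i) follows from Theorem 1.

For (ii), choose $\gamma\in(0,1/2)$ and $c\in(0,1/2]$ such that $6c(k+1)^{-\gamma}<2^{-\ell(k)}$ for all $k$. Take the example of Theorem 2, for which $L/\mu\le3$. We have $-\psi'(\alpha_k)=\tau_k(\psi'(\alpha_k)-\psi'(0))$, and hence
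$$0<\frac{\alpha^*-\alpha_k}{\alpha_k}\le3\tau_k\le6\theta_k<2^{-\ell(k)}.$$
Since $\alpha_k$ is a power of $2$, Step 0 finds the bracket $[\alpha_k,2\alpha_k]$, and none of the bisections moves its left endpoint. The method therefore reproduces the sequence of Theorem 2. ∎

**Remark.** By the bound on the step lengths in Theorem 1, Step 0 costs a bounded number of gradient evaluations per iteration on average in case (i). With $\ell(k)=\lceil0.51\log_2(k+2)\rceil$, accuracy $\epsilon$ is therefore reached in $O(\log(1/\epsilon)\log\log(1/\epsilon))$ gradient evaluations. The constant depends on $f$, $x_0$ and $H_0$, but the schedule does not.

**Remark.** For any $\ell(k)\to\infty$, the steps of Algorithm 2 eventually satisfy Wolfe conditions with fixed constants. Under Hypothesis 1, the BFGS method converges whenever its steps satisfy such conditions [10]. Thus every truncation function implements BFGS, although its conceptual version generates the same points as that of DFP [7].

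## VI. Conclusion.

For the memoryless models of [5], it is enough that the truncation function tend to infinity. For DFP under Hypothesis 1, a problem-independent truncation function still exists, but there is a critical rate of growth. For bisection it is $\frac12\log_2k$, in every dimension $n\ge2$. The comparison with BFGS shows that this rate cannot be read off from the points generated by the conceptual algorithm. It depends on how the memory is updated.

We have not decided the case of errors of order exactly $k^{-1/2}$. The constants in Theorem 1 are not explicit, and the function and initial matrix in Theorem 2 depend on the prescribed tolerances.

## References

[1] W. C. Davidon, "Variable Metric Method for Minimization," Report ANL-5990, Argonne National Laboratory, 1959.

[2] R. Fletcher and M. J. D. Powell, "A Rapidly Convergent Descent Method for Minimization," Computer Journal, Vol. 6 (1963), pp. 163–168.

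[3] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, 1969.

[4] E. Polak, "On the Convergence of Optimization Algorithms," Revue Française d'Informatique et de Recherche Opérationnelle, No. 16 (1969), pp. 17–34.

[5] G. Meyer and E. Polak, "Abstract Models for the Synthesis of Optimization Algorithms," Memorandum ERL-268, University of California, Berkeley, 1969.

[6] M. J. D. Powell, "On the Convergence of the Variable Metric Algorithm," J. Inst. Math. Appl., Vol. 7 (1971), pp. 21–36.

[7] L. C. W. Dixon, "Quasi-Newton Algorithms Generate Identical Points," Mathematical Programming, Vol. 2 (1972), pp. 383–387.

[8] J. E. Dennis and J. J. Moré, "A Characterization of Superlinear Convergence and Its Application to Quasi-Newton Methods," Mathematics of Computation, Vol. 28 (1974), pp. 549–560.

[9] M. L. Lenard, "Practical Convergence Conditions for the Davidon–Fletcher–Powell Method," Mathematical Programming, Vol. 9 (1975), pp. 69–86.

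[10] M. J. D. Powell, "Some Global Convergence Properties of a Variable Metric Algorithm for Minimization Without Exact Line Searches," SIAM–AMS Proceedings, Vol. 9 (1976), pp. 53–72.

[11] R. H. Byrd, J. Nocedal and Y. Yuan, "Global Convergence of a Class of Quasi-Newton Methods on Convex Problems," SIAM J. Numer. Anal., Vol. 24 (1987), pp. 1171–1190.

[12] Y. Yuan, "Convergence of DFP Algorithm," Science in China, Series A, Vol. 38 (1995), pp. 1281–1294.

[13] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, "On the Nonconvergence of the DFP Method," arXiv:2608.21708, 2026.
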